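\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,enumitem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\win}{\mathrm{Win}}
\newcommand{\pre}{\mathrm{Pre}}
\newcommand{\inv}{\mathrm{Inv}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{\huge Reach-and-Stay Winning Sets Under Bounded Disturbances Can Be Non-Borel for Linear Systems and Non-Projective for Polynomial Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how complicated the exact winning set of a reach-and-stay problem can be for a discrete-time system with continuous dynamics, compact constraints, and an additive disturbance ranging over a cube. The continuous preimages of winning sets in Cantor space are exactly the coanalytic sets when input sets are finite, and exactly the sets defined by $F_\sigma$ games with real moves when input sets are compact. The second class is attained, at a fixed disturbance bound, by one polynomial system with eleven states and one input. For this system, winning from a given rational state can express any sentence of second-order arithmetic, and there is a winning state from which no Borel measurable controller wins. We also construct a stable linear system with box constraints and a box target whose winning set is convex but not Borel. The standard nested fixed-point iteration does not reach this set at any countable stage. These phenomena are not robust: the ordinary iteration misses a given winning state for at most one value of the disturbance bound.
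\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{reach-and-stay} objective asks a controller to bring the state into a target set and eventually keep it there, whatever the disturbance does. The central object is the \emph{winning set}, which consists of the initial states from which this is possible. For the simpler objective of invariance, the winning set is compact and is the limit of a sequence of predecessor computations \cite{Bertsekas}. It is natural to expect a similar description for reach-and-stay.

Two descriptions have been proposed. The first, which goes back to \cite{Blanchini} for linear systems with convex targets, computes the largest controlled invariant subset of the target and then its backward reachable set. Li and Liu \cite{LiLiu} showed by a nonlinear example that this can miss winning states, and replaced it by a nested iteration. Their Proposition~3 identifies the winning set with the union of the iterates, taking this union to be a fixed point. They then relaxed the problem to \emph{robustly complete} synthesis, which allows a gap between two disturbance bounds; see also \cite{Liu,Rungger}. Convergence of nested iterations on continuous state spaces is still imposed as a hypothesis in recent work \cite{Nazeri}. It has remained unclear whether the relaxation is only a numerical convenience, or whether the exact problem has no usable solution. Results that obtain decidability from noise \cite{Franzle,Asarin,Blanc} might suggest the former.

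In this paper, we show that the exact problem is as complicated as its logical form allows. Our main contributions are the following.
\begin{enumerate}[label=(\roman*)]
\item We classify winning sets up to continuous preimages, both for finite and for compact input sets (Theorems~\ref{thm:upper} and~\ref{thm:poly}). One polynomial system has a winning set that lies above the whole projective hierarchy.
\item For that system, whether a certain rational state is winning depends on whether every real number is constructible, and is therefore independent of the ZFC axioms of set theory. From another rational state a memoryless controller wins, but no Borel measurable controller does, even with memory.
\item Linearity and convexity do not rescue either algorithm. For one stable linear system with box constraints, the winning set is not Borel, membership of rational points is $\Pi^1_1$-hard, and no countable stage of the nested iteration is a fixed point (Theorem~\ref{thm:linear}).
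\end{enumerate}
The lower bounds concern prescribed initial states and a prescribed disturbance bound. They do not concern the mere nonemptiness of the winning set, and they leave robust completeness intact (Theorem~\ref{thm:upper}(iv)).

High undecidability is known in models with discrete or discontinuous features. Examples are recurrence in nondeterministic machines \cite{Harel}, counter automata on infinite words \cite{Finkel}, and Zeno behavior of piecewise constant flows \cite{Bournez}. The closest work is that of Platzer \cite{Platzer}, who showed that fixed-point iterations for hybrid games, with tests and exact assignments, can run at least to the first nonrecursive ordinal. Games with real moves are classical in descriptive set theory \cite{Moschovakis}, and failures of Borel selection are classical in dynamic programming \cite{Blackwell}. Our systems have no guards or jumps, and every coordinate is disturbed at every step.

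For linear control, reachability is undecidable for certain nonconvex input sets and is Positivity-hard for polytopic ones \cite{Fijalkow}. Verifying control invariance of a polytope is coNP-complete \cite{Villanueva}, and global stability of linear model predictive control is undecidable \cite{Lofberg}. These results do not address the descriptive complexity of winning sets.

The main new tool is a checksum coordinate. It forces the disturbance either to take one extreme value forever or to lose, so that exact computation survives in a disturbed system. We combine it with standard devices: counter machines \cite{Minsky}, challenges between players, quadratic liftings of matrix products as in \cite{Blondel}, and big-$M$ constraints.

\emph{\textbf{Notation}}: $|\cdot|$ is the infinity norm, $\B_r$ is its closed ball of radius $r$ about the origin, and $\mathbf 1$ is the all-ones vector. A box is a product of compact intervals. Cantor space is $\C=\{0,1\}^{\N}$, and $\pi\oplus\alpha$ is the interleaving of $\pi,\alpha\in\C$. The first infinite ordinal is $\omega$. We work in ZFC.

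\section{Winning Sets and Transfinite Iterations}

\subsection{The exact synthesis problem}
Consider the system
\begin{equation}\label{eq:sys}
x_{t+1}=f(x_t,u_t)+d_t,\qquad u_t\in\U,\quad d_t\in\B_\delta .
\end{equation}
Throughout, $f:\R^n\times\R^m\to\R^n$ is continuous, $\U\subseteq\R^m$ is nonempty and compact, and the state space $\X\subseteq\R^n$ and target $\Omega\subseteq\X$ are compact.

\begin{definition}
A \emph{strategy} $\kappa$ assigns a nonempty subset of $\U$ to each history $(x_0,u_0,\dots,x_t)$. It is \emph{memoryless} if this subset depends only on $x_t$, and \emph{Borel} if its graph is a Borel set. It \emph{wins from} $x_0$ if every solution of (\ref{eq:sys}) from $x_0$ with inputs allowed by $\kappa$ stays in $\X$ and lies in $\Omega$ for all large $t$. The winning set $\win^\delta$ consists of the states from which some strategy wins.
\end{definition}

Every Borel measurable feedback law is a Borel strategy. We omit the superscript $\delta$ when it is fixed.

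\subsection{Fixed-point characterization}
For $S\subseteq\X$ let
\[
\pre(S)=\{x\in\X \mid \exists u\in\U:\ f(x,u)+\B_\delta\subseteq S\}.
\]
A set $V$ is \emph{controlled invariant} if $V\subseteq\pre(V)$. Let $\inv(S)$ be the largest controlled invariant subset of $S$. For ordinals $\lambda$ define
\begin{equation}\label{eq:iter}
Y_0=\emptyset,\quad V_\lambda=\inv(\Omega\cup Y_\lambda),\quad Y_{\lambda+1}=\pre(V_\lambda),
\end{equation}
and take unions to define $Y_\lambda$ at limit ordinals. The sets $Y_\lambda$ increase, so they stabilize at some set $Y_*$.

Both $\pre$ and $\inv$ preserve compactness \cite{Bertsekas}. The finite stages $Y_i$ are thus compact, and they are the iterates of \cite{LiLiu}. The output of the algorithm there is the $\sigma$-compact set $Y_\omega$. The next result is the standard argument for co-B\"uchi games \cite{Zielonka}. We include it because we need its rank function.

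\begin{proposition}\label{prop:fp}
$\win=Y_*$, and one memoryless strategy wins from all of $Y_*$.
\end{proposition}
\begin{IEEEproof}
For $x\in Y_*$ let $\rk(x)$ be the least $\lambda$ with $x\in Y_{\lambda+1}$. Choose an input that sends all successors $x'$ of $x$ into $V_{\rk(x)}$. Since $V_\lambda\subseteq Y_{\lambda+1}$ and $V_\lambda\subseteq\Omega\cup Y_\lambda$,
\begin{equation}\label{eq:rank}
\rk(x')\le\rk(x),\quad\text{strictly if }x'\notin\Omega .
\end{equation}
Hence this memoryless strategy wins.

Conversely, suppose that $\kappa$ wins from $x_0\notin Y_*$. Take a history conforming to $\kappa$ that ends at some $x\notin Y_*$. The set $S$ of states that can occur later under $\kappa$ is controlled invariant, and $x\in\pre(S)$. If $S\subseteq\Omega\cup Y_*$, then $x\in\pre(\inv(\Omega\cup Y_*))=Y_*$, which is false. So the history extends to a state outside $\Omega\cup Y_*$. Repeating this step gives a solution that is outside $\Omega$ infinitely often, a contradiction.
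\end{IEEEproof}

In particular, $\win\ne\emptyset$ if and only if $\inv(\Omega)\neq\emptyset$.

\subsection{Upper bounds on the winning set}
An $F_\sigma$ set is a countable union of closed sets. Projections of Borel sets are \emph{analytic}, and their complements are \emph{coanalytic}. Finitely many projections and complementations give the \emph{projective} sets. A sentence of \emph{second-order arithmetic} may quantify over integers and over elements of $\C$. The class $\Pi^1_1$ is the effective version of the coanalytic class.

\begin{definition}
Let $W\subseteq\C\times\C^{\N}$ and $\alpha\in\C$. Players I and II alternately choose $\gamma^1,\gamma^2,\ldots\in\C$, with I moving first. Player I wins if $(\alpha,\gamma^1,\gamma^2,\dots)\in W$. The class $\G$ consists of the sets
\[
\{\alpha\in\C\mid \text{I has a winning strategy}\}
\]
for which $W$ is $F_\sigma$.
\end{definition}

This is the real game quantifier applied to $F_\sigma$ sets. We use the following standard facts \cite{Kechris,Moschovakis}.
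\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item A set that is analytic and coanalytic is Borel. Some $\Pi^1_1$ subset of $\C$ is not analytic. Each level of the projective hierarchy is closed under continuous preimages, and no level contains all projective sets.
\item Each coanalytic subset of $\C$ has the form $\{\alpha\mid\forall\beta\ (\alpha,\beta)\in W\}$, and each projective one has the form
\[
\{\alpha\mid\exists\beta_1\forall\beta_2\cdots\forall\beta_{2k}\ (\alpha,\beta_1,\dots,\beta_{2k})\in W\},
\]
where $W$ is $F_\sigma$ and the quantifiers range over $\C$. For $\Pi^1_1$ formulas and for formulas of second-order arithmetic, respectively, an effective $F_\sigma$ set $W$ can be computed from the formula, and the equivalence is provable in ZFC.
\item Games with $F_\sigma$ payoff are determined, for arbitrary sets of moves.
\end{enumerate}
By (F2), $\G$ contains every projective subset of $\C$.

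\begin{theorem}\label{thm:upper}
For every system (\ref{eq:sys}) the following hold.
\begin{enumerate}[label=(\roman*)]
\item If $\delta=0$, then $\win=Y_\omega$.
\item If $\U$ is finite, then $\win$ is coanalytic.
\item $h^{-1}(\win)\in\G$ for every continuous $h:\C\to\R^n$.
\item If $\delta'>\delta$, then $\win^{\delta'}\subseteq Y^\delta_N$ for some finite $N$. Consequently, each state belongs to $\win^\delta\setminus Y^\delta_\omega$ for at most one $\delta$, and this set is Lebesgue null for all but countably many $\delta$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(i) A tail of a winning solution is a controlled invariant subset of $\Omega$, so it lies in $V_0\subseteq Y_1$. Each $Y_i$ is controlled invariant, which gives $Y_i\subseteq V_i$ and $\pre(Y_i)\subseteq Y_{i+1}$. Hence the initial state lies in some $Y_i$.

(ii) By (F3), a state $x\in\X$ is losing exactly when the disturbance has a winning strategy. Such a strategy is a map $\tau$ from the countable set of finite input words to $\B_\delta$. By K\"onig's lemma, $\tau$ wins exactly when for every $k$ there is a $t$ with this property: every input word of length $t$, answered by $\tau$, either leaves $\X$ or produces $k$ states outside $\Omega$. For fixed $k$ and $t$ this is an open condition on $(x,\tau)$. So $\X\setminus\win$ is the projection of a Borel set.

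(iii) Code inputs and disturbances by continuous surjections from $\C$ onto $\U$ and $\B_\delta$. Each $x_t$ is then continuous in $\alpha$ and the moves, and the objective is an $F_\sigma$ condition.

(iv) We use the abstraction argument of \cite{Liu}. Let $\eta=(\delta'-\delta)/3$. Partition $\X$ into $N$ cells of diameter at most $\eta$, each contained in $\Omega$ or disjoint from it. Take them so small that every $f(\cdot,u)$ varies by at most $\eta$ on each cell. Choose a point $x_c$ in each cell $c$. In a finite game on the cells, the controller at $c$ picks $u$ such that
\[
E(c,u):=f(x_c,u)+\B_{\delta+\eta}\subseteq\X,
\]
and the opponent picks a cell meeting $E(c,u)$.

For every $x\in c$, the set $E(c,u)$ and all cells meeting it lie in $f(x,u)+\B_{\delta'}$. A strategy that wins from $x$ at level $\delta'$ therefore wins the finite game from $c$, by treating each new cell $c'$ as the state $x_{c'}$. The proof of Proposition~\ref{prop:fp} applies to the finite game, whose iteration stops within $N$ steps. Since $f(x,u)+\B_\delta\subseteq E(c,u)$ for all $x\in c$, induction shows that its $i$th iterate is contained in $Y_i^\delta$. This proves the inclusion.

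If $x\notin Y_\omega^\delta$, then $x$ is losing for all $\delta'>\delta$, which gives the claim about single states. Finally, $Y^\delta_\omega\subseteq\win^\delta\subseteq Y_\omega^{\delta''}$ whenever $\delta''<\delta$. The volume of $Y^\delta_\omega$ is thus monotone in $\delta$, and $\win^\delta\setminus Y^\delta_\omega$ is null at each of its points of continuity $\delta>0$.
\end{IEEEproof}

\section{Polynomial Systems Attain the Upper Bounds}\label{sec:poly}
This section shows that parts (ii) and (iii) of Theorem~\ref{thm:upper} are sharp. We take $\delta=1$; any other positive rational bound is obtained by rescaling the state.

\begin{theorem}\label{thm:poly}
There are a polynomial map $f:\R^{11}\times\R\to\R^{11}$ with rational coefficients and rational boxes $\Omega\subseteq\X$ such that the following hold for $\U=[0,1]$ and $\delta=1$.
\begin{enumerate}[label=(\roman*)]
\item Every set in $\G$ equals $h^{-1}(\win)$ for some continuous map $h$ from $\C$ into a line segment. In particular, $\win$ is not projective.
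\item From each sentence $\psi$ of second-order arithmetic one can compute a rational state $x_\psi$ such that ZFC proves: $x_\psi\in\win$ if and only if $\psi$.
\item There is a rational state in $\win$ from which no Borel strategy wins.
\end{enumerate}
Moreover, there is a second system of this form, with $f$ independent of $u$, for which every coanalytic subset of $\C$ is a continuous preimage of $\win$.
\end{theorem}

The proof has three steps. We neutralize the disturbance, use it to run programs, and write a program that plays the games defining $\G$.

\subsection{Neutralizing the disturbance}
Let $F(z,w,u)\in\R^k$, $G(z,w,u)\in\R$ and $\chi(z)\in\R$ be polynomials, where $z\in\R^k$ and $w\in\R^l$. For a state $x=(a,a_0,w,q)\in\R^k\times\R\times\R^l\times\R$, put
\[
z=a-\mathbf 1,\qquad e=k+1-a_0-\sum_{i=1}^k a_i .
\]
Then $(z,e,w,q)$ is an affine coordinate system. Consider the following instance of (\ref{eq:sys}):
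\begin{equation}\label{eq:plant}
\begin{aligned}
a^+&=F(z,w,u)+d^a,\\
a_0^+&=-\textstyle\sum_i F_i(z,w,u)-e/2-G(z,w,u)+d^0,\\
w^+&=d^w,\\
q^+&=\chi(z)-e+d^q .
\end{aligned}
\end{equation}
The coordinate $a_0$ is the checksum. With $\xi=\mathbf 1-d^a\in[0,2]^k$ and $\xi_0=1-d^0\in[0,2]$, we obtain
\begin{equation}\label{eq:defect}
z^+=F-\xi,\qquad e^+=\frac e2+G+\xi_0+\sum_{i=1}^k\xi_i .
\end{equation}
So $e$ records every error made in $z$. The target will be defined by $q\le1$. We call a disturbance \emph{extreme} if $d^a=\mathbf 1$ and $d^0=d^q=1$. An extreme disturbance is still free to choose $d^w$.

\begin{lemma}\label{lem:noise}
Suppose that $|\chi(z)|\le|z|/2$ for $|z|\le4$. Consider a solution of (\ref{eq:plant}) that starts with $|z|\le1$, $e=0$, $|w|\le 1$ and $q=0$. Suppose that, whenever $|z_t|\le4$, its input satisfies
\begin{equation}\label{eq:small}
|F(z_t,w_t,u_t)|\le|z_t|/4,\qquad 0\le G(z_t,w_t,u_t)\le1 .
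\end{equation}
Then the solution stays in a rational box $\X_0$ that depends only on $k$ and $l$. Moreover:
\begin{enumerate}[label=(\alph*)]
\item if $e_t\ne0$ for some $t$, then $q_t\le1$ for all large $t$;
\item otherwise, $G=0$, $z_{t+1}=F(z_t,w_t,u_t)$ and $q_{t+1}=\chi(z_t)+d^q_t$ at every step.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Induction in (\ref{eq:defect}) gives $|z_t|\le3$ and $0\le e_t\le4k+6$. This bounds all coordinates. It also gives $|z_t|\le4^{-t}+e_t$, because
\[
|z_{t+1}|\le 4^{-t-1}+e_t/4+\textstyle\sum_i\xi_i\le4^{-t-1}+e_{t+1}.
\]
Hence $\chi(z_t)-e_t\le(4^{-t}-e_t)/2$. If $e_s>0$, then $e_t\ge2^{s-t}e_s$ for $t\ge s$, so this bound is eventually negative. This proves (a). Part (b) follows because all terms in the equation for $e^+$ are nonnegative.
\end{IEEEproof}

\subsection{Running programs}
A \emph{program} has locations $1,\dots,L$, some of which are \emph{flagged}. It has counters $c_1,c_2\in\N$ and registers $r_1,r_2,r_3\in[0,1]$. A configuration is a vector $s=(p,c_1,c_2,r_1,r_2,r_3)$, where $p$ is the location.

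At each step the disturbance announces $(b,y)\in\{0,1\}\times[0,1]$, and then the controller picks $u\in[0,1]$. Each location carries one of the instructions below. The announcement is \emph{legal} if it satisfies the listed equation.
\begin{center}
\footnotesize
\begin{tabular}{l|l|l}
\hline
Instruction & Update & Equation\\
\hline
increment & $c_i:=c_i+1$ & none\\
test & $c_i:=c_i-b$ & $(1-b)c_i+b(c_iy-1)=0$\\
copy & $r_i:=r_j$ & none\\
controller's choice & $r_i:=u$ & none\\
disturbance's choice & $r_i:=y$ & none\\
read & $r_i:=y$ & $2r_i-b-y=0$\\
\hline
\end{tabular}
\end{center}
After a test or a read, the next location may depend on $b$. Otherwise it is fixed. A test forces $b=0$ if $c_i=0$ and $b=1$ if $c_i\ge1$. Successive reads produce the digits of a binary expansion of $r_i$. A legal announcement always exists.

The controller \emph{wins the program} from $s$ if it has a strategy that, against all legal announcements, visits flagged locations only finitely often. We always start at location $1$, which carries the idle instruction $r_1:=r_1$.

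\begin{lemma}\label{lem:program}
For each program there is a polynomial system (\ref{eq:sys}) with $n=11$, $\U=[0,1]$, $\delta=1$, rational coefficients and rational boxes $\Omega\subseteq\X$ that has the following property. Let $s$ be an initial configuration, and let $x(s)$ be the state with
\[
z=\frac{(1,s)}{|(1,s)|},\quad e=0,\quad w=(-1,-1),\quad q=0 .
\]
Then $x(s)\in\win$ if and only if the controller wins the program from $s$. If the program has no controller's choice, then $f$ is independent of $u$.
\end{lemma}
\begin{IEEEproof}
Lagrange interpolation in $p$ gives rational polynomials $S(s,b,y,u)$, $g(s,b,y)$ and $\chi_0(s)$ with the following values at each location. The vector $S$ is the next configuration. The number $g$ is the left side of the equation, or $0$ if there is none. The number $\chi_0$ is $1$ at flagged locations and $0$ elsewhere. Put $H=b^2(1-b)^2+g^2$, and substitute $(b,y)=(w+\mathbf 1)/2$ with $w\in\R^2$.

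Let $N\ge2$ be even and at least the degrees of $S$, $H$ and $\chi_0$ in $s$. For $z=(z^0,z')\in\R\times\R^6$ and any such polynomial $R$, write $\widetilde R=(z^0)^NR(z'/z^0,\cdot)$. This is a polynomial, homogeneous of degree $N$ in $z$. Set
\[
F=\rho\,\big((z^0)^N,\widetilde S\,\big),\qquad G=\rho\widetilde H,\qquad \chi=\rho\widetilde\chi_0 .
\]
Since $N$ is even, $G\ge0$. For a small rational $\rho>0$, homogeneity gives (\ref{eq:small}) and $|\chi(z)|\le|z|/2$ for all $|z|\le4$, $|w|\le1$ and $u\in\U$. We use (\ref{eq:plant}) with $k=7$ and $l=2$, so that $n=11$. Let $\X=\X_0$ and $\Omega=\{x\in\X\mid q\le1\}$.

Suppose that $z=\theta(1,s)$ for a configuration $s$ and some $\theta>0$. Then $F=\rho\theta^N(1,S)$. Also, $G=0$ exactly when the announcement is legal. Finally, $\chi$ is positive at flagged locations and zero elsewhere.

If the controller wins the program, let it follow its winning strategy while $e=0$ and the announcements are legal, and act arbitrarily afterwards. By Lemma~\ref{lem:noise}, the solution stays in $\X$, and in both cases (a) and (b) it ends in $\Omega$.

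Conversely, take a strategy that wins from $x(s)$, and restrict attention to extreme disturbances with legal announcements. This is possible because $w_{t+1}=d_t^w$ is chosen after $u_t$, when the next configuration is known. The solution then reproduces a run of the program, and $q_{t+1}>1$ whenever the location at time $t$ is flagged. So the strategy wins the program.
\end{IEEEproof}

\subsection{Playing games with real moves}
View $\gamma\in\C$ as an array with rows $\gamma^j(i)=\gamma(2^j(2i+1)-1)$, where $i,j\ge0$. The first $t$ bits of $\gamma$ lie in rows of index less than $t$.

Let $\mathsf T_0,\mathsf T_1,\dots$ enumerate the Turing machines that have a one-way input tape, run forever, and may print. Put
\[
P_\nu=\{\gamma\mid \mathsf T_\nu\text{ prints finitely often on input }\gamma\}.
\]
These are exactly the effective $F_\sigma$ sets. Indeed, to recognize an effective union of closed sets $K_0,K_1,\dots$, a machine keeps an index $i$, and it prints and increases $i$ whenever it discovers that $\gamma\notin K_i$.

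Let $\Gamma_\nu$ be the set of $\alpha$ for which I wins the game with $\gamma^0=\alpha$ and payoff $P_\nu$. Every $F_\sigma$ set is effective relative to some parameter $\pi\in\C$. Hence every set in $\G$ has the form $\{\alpha\mid\pi\oplus\alpha\in\Gamma_\nu\}$.

We code $\gamma$ by the number
\[
\iota(\gamma)=\sum_{i\ge0}(1+\gamma(i))\,4^{-i-1}.
\]
Its binary expansion is unique and consists of pairs $01$ and $10$. A number outside $\iota(\C)$ has no expansion of this form.

Two counters can simulate any Turing machine and any finite number of further counters \cite{Minsky}. We therefore describe programs informally. The index $\nu$ is supplied as $c_1=2^\nu$, $c_2=0$. Let $s_{\nu,\alpha}$ be the initial configuration with these counters, $r_2=r_3=0$, and $r_1=\iota(\gamma)$, where $\gamma^0=\alpha$ and all other rows are zero.

\begin{lemma}\label{lem:game}
There is a program that the controller wins from $s_{\nu,\alpha}$ if and only if $\alpha\in\Gamma_\nu$.
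\end{lemma}
\begin{IEEEproof}
The program proceeds in rounds $t=1,2,\dots$. The \emph{mover} is the controller for odd $t$ and the disturbance for even $t$. At the start of round $t$, register $r_1$ is meant to code an array whose rows $0,\dots,t-1$ are $\alpha$ and the moves so far. The round runs as follows.
\begin{enumerate}
\item The mover chooses $r_2$. We call this value \emph{correct} if it codes an array with the same rows $0,\dots,t-1$ as $r_1$. Its row $t$ is then the new move.
\item The other player chooses $r_3$, and one digit of $r_3$ is read. The digit $1$ is a \emph{challenge}. The values $r_3=0$ and $r_3=1$ force the digits $0$ and $1$.
\item If there is no challenge, the program copies $r_2$ to $r_1$ and reads the first $t$ coded bits from $r_2$. It simulates $t$ steps of $\mathsf T_\nu$, and visits a flagged location exactly if step $t$ prints. Round $t+1$ follows.
\item If there is a challenge, the rounds end. The program reads $r_1$ and $r_2$ in parallel, one pair of digits at a time. It searches for an \emph{error}, which is a pair in $r_2$ other than $01$ or $10$, or a disagreement in a row of index less than $t$.

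If the mover is the controller, no flag is visited during the search, and flags are visited forever after an error. If the mover is the disturbance, a flag is visited after each pair without an error, and none after an error.
\end{enumerate}
Suppose that all earlier values were correct. Then a challenge finds an error exactly when $r_2$ is incorrect, whichever expansion of $r_2$ is announced. So the mover wins a challenge exactly when its value is correct. If all values are correct and there is never a challenge, the moves form an array $\gamma$. In that case round $t$ visits a flag exactly when $\mathsf T_\nu$ prints at step $t$ on input $\gamma$.

Say that a player is \emph{honest} if it writes only correct values and challenges exactly the incorrect ones. If I has a winning strategy, the controller wins by following it honestly.

Conversely, let the controller have a winning strategy. Run it against an honest disturbance that copies the moves of II. The controller never writes an incorrect value and never challenges, since it would lose in either case. Its moves therefore define a winning strategy for I.
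\end{IEEEproof}

We also need a simpler program, denoted $\Pi$. It starts with $c_1=2^\nu$ and $r_1=\iota(\alpha)$, and simulates $\mathsf T_\nu$. Input bits in row $0$ are read from $r_1$. Every other input bit is obtained by letting the disturbance choose $r_2$ and reading one digit. The program visits a flag each time the machine prints. It has no controller's choice, and the controller wins exactly when $\alpha$ belongs to
\begin{equation}\label{eq:Anu}
A_\nu=\{\alpha\mid \gamma\in P_\nu\text{ for all }\gamma\text{ with }\gamma^0=\alpha\}.
\end{equation}
By (F2), the sets $A_\nu$ are the $\Pi^1_1$ subsets of $\C$, and every coanalytic subset has the form $\{\alpha\mid\pi\oplus\alpha\in A_\nu\}$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:poly}]
Apply Lemma~\ref{lem:program} to the program of Lemma~\ref{lem:game}.

(i) Take $h(\alpha)=x(s_{\nu,\pi\oplus\alpha})$. This map is continuous. Its values lie on a segment, since $|(1,s)|=2^\nu$ and only $r_1$ varies. As $\G$ contains all projective sets, (F1) shows that $\win$ is not projective.

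(ii) By (F2), we can compute $\nu$ such that $\psi$ is equivalent to $0^\infty\in\Gamma_\nu$. Since $\iota(0^\infty)=1/3$, the state $x_\psi=x(s_{\nu,0^\infty})$ is rational.

(iii) Let $A\subseteq\C$ be $\Pi^1_1$ and not Borel. Consider the following game. The move $\gamma^1$ is ignored, II plays $\gamma^2=\beta$, and the first bit of $\gamma^3$ is I's \emph{answer}. Later rows are used to play the finite quantifier game of (F2). It is the game for ``$\beta\in A$'' if the answer is $1$, and the game for ``$\beta\notin A$'' otherwise. The payoff is some $P_\nu$. Player I wins by answering truthfully, whereas II can win after a false answer. Thus $x^*=x(s_{\nu,0^\infty})$ is winning.

Suppose that a Borel strategy $\kappa$ wins from $x^*$. Consider the finite histories from $x^*$ that conform to $\kappa$, have extreme disturbances and legal announcements, and complete three rounds with correct values and no challenge. They form a Borel set. For $i\in\{0,1\}$, let $B_i$ be the set of $\beta$ that occur as $\gamma^2$ in such a history with answer $i$. Both sets are analytic.

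An honest disturbance can play any $\beta$, so $B_0\cup B_1=\C$. After a false answer it could go on to defeat $\kappa$, so $B_1\subseteq A$ and $B_0\cap A=\emptyset$. Hence $A$ and its complement are both analytic, contradicting (F1).

The last assertion follows by applying Lemma~\ref{lem:program} to $\Pi$.
\end{IEEEproof}

The statement ``every real is constructible'' is a sentence of second-order arithmetic. It holds in G\"odel's constructible universe and fails after adding a Cohen real \cite{Jech}. Part (ii) therefore gives the following.

\begin{corollary}\label{co:zfc}
If ZFC is consistent, one can compute a rational state of the system in Theorem~\ref{thm:poly} whose membership in $\win$ is neither provable nor refutable in ZFC. Its membership changes between a model of ZFC and a forcing extension of that model.
\end{corollary}

The two models agree on all statements about integers. This independence is therefore different from the kind that follows from the halting problem.

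\begin{remark}
If $f$ need only be Lipschitz, the state $x_\psi$ can be replaced by a box with nonempty interior. Keep $f$ on $\X_0\times\U$, and set it equal to $f(x_\psi,0)$ on $\X_1\times\U$, where $\X_1$ is a box disjoint from $\X_0$. Extend it to a Lipschitz map, and enlarge $\X$ to a box containing $\X_0\cup\X_1$. The first instruction ignores $u$. Hence all of $\X_1$ is winning if $\psi$ holds, and none of it otherwise.
\end{remark}

\section{Linear Systems Need Not Have Borel Winning Sets}
We now turn to linear dynamics with convex constraints and a convex target. In this setting $\win$ is convex. Indeed, the controller can recover each past disturbance, run two winning strategies against it, and apply a fixed convex combination of their inputs.

\begin{theorem}\label{thm:linear}
There are rational matrices $A$ and $B$, with $A$ Schur stable, and rational boxes $\Omega\subseteq\X$ and $\U$ such that the following hold for $f(x,u)=Ax+Bu$ and $\delta=1$.
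\begin{enumerate}[label=(\roman*)]
\item Every coanalytic subset of $\C$ is a continuous preimage of $\win$. In particular, $\win$ is not Borel.
\item Membership of rational points in $\win$ is $\Pi^1_1$-hard under computable many-one reductions.
\item $Y_\lambda\ne\win$ for every countable ordinal $\lambda$.
\end{enumerate}
\end{theorem}

We first express the program $\Pi$ by products of matrices. We then use state constraints to make the controller carry out these products.

\subsection{From the program to matrix products}
Rewrite $\Pi$ as a finite directed graph with integer counters $c_1,c_2,c_3$, initially $(2^\nu,0,0)$. Each edge carries at most one action, of one of three kinds:
\begin{itemize}
\item change some $c_i$ by $\pm1$;
\item assert that $c_i=0$;
\item assert that the next unread bit of $\alpha$ is $b$, and consume it.
\end{itemize}
A bit chosen by the disturbance becomes a pair of outgoing edges. Only the branch ``$c_i\ge1$, so decrement'' of a test needs comment. We replace it by the following unflagged subgraph:
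\begin{quote}
Decrement $c_i$. Any number of times, decrement $c_i$ and increment $c_3$. Assert $c_i=0$. Any number of times, decrement $c_3$ and increment $c_i$. Assert $c_3=0$.
\end{quote}
Starting with $c_i\ge0$ and $c_3=0$, this can be completed with true assertions exactly when $c_i\ge1$. Its net effect is then to decrement $c_i$.

The initial vertex has a single outgoing edge $j_0$, with no action. Call a sequence of edges \emph{legal} if it is a path from the initial vertex and all its assertions are true. By (\ref{eq:Anu}), $\alpha\in A_\nu$ exactly when no infinite legal path visits flagged vertices infinitely often.

\begin{lemma}\label{lem:matrix}
There are integer matrices $\widehat M_j$, one for each edge, a linear form $\chi_0$ with integer coefficients, and vectors $\zeta_{\nu,\alpha}$ with the following property. Let $\zeta_0=\zeta_{\nu,\alpha}$ and $\zeta_{t+1}=\widehat M_{j_t}\zeta_t$ for an arbitrary sequence of edges.
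\begin{enumerate}[label=(\alph*)]
\item While the sequence is legal, $\chi_0(\zeta_t)>0$ exactly at flagged vertices.
\item Once it has become illegal, $\chi_0(\zeta_t)\le0$ forever.
\end{enumerate}
The vector $\zeta_{\nu,\alpha}$ is continuous in $\alpha$, has norm $4^\nu$, and is rational and computable from $\nu$ for $\alpha=0^\infty$.
\end{lemma}
\begin{IEEEproof}
Let $p$ be the indicator vector of the head of the last edge used, or of the initial vertex at time $0$. Let $r$ start at $3\sum_i(2\alpha(i)-1)4^{-i-1}$. An assertion of the bit $b$ replaces $r$ by $4r-3(2b-1)$. True assertions keep $|r|\le1$. The first false one gives $|r|\ge5$, and this persists because $4|r|-3\ge|r|$ for $|r|\ge1$.

Let a penalty $Q$ start at $0$. An edge with tail $v$ adds $1-p_v$ to $Q$. If it asserts $c_i=0$, it also adds $c_i^2$. Thus $Q$ is a nondecreasing integer. It stays zero exactly while the edges form a path from the initial vertex and the counter assertions are true.

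Every edge acts linearly, with integer coefficients, on
\[
\zeta=(1,\,p,\,c_1,c_2,c_3,\,c_1^2,c_2^2,c_3^2,\,r,\,r^2,\,Q).
\]
Take $\chi_0(\zeta)=2\sum_{v\text{ flagged}}p_v-r^2-2Q$. Along a legal path, $Q=0$ and $r^2\le1$, which gives (a). After an illegal edge, either $Q\ge1$ forever or $r^2\ge25$ forever, which gives (b). The remaining claims are immediate, since $r=-1$ for $\alpha=0^\infty$.
\end{IEEEproof}

\subsection{From matrix products to a linear system}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:linear}]
Let $k$ be the dimension of $\zeta$. Put $M_j=\rho\widehat M_j$ and $\chi=\rho\chi_0$, where $\rho>0$ is rational and so small that $|M_jz|\le|z|/4$ and $|\chi(z)|\le|z|/2$. Assign distinct vectors $\bar w^j\in\{-1,1\}^l$ to the edges, and let
\[
m_j(w)=\sum_{i=1}^l(1-\bar w^j_iw_i).
\]
For $|w|\le1$ we have $m_j(w)\ge0$, with equality only at $\bar w^j$. Also $m_j(w)+m_{j'}(w)\ge2$ for $j\ne j'$.

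\emph{The system.} Take the input $u=(u',v)\in\U=[-1,1]^k\times[0,1]$, and use (\ref{eq:plant}) with $F=u'$ and $G=v$. We impose, for every edge $j$ and every coordinate $i$,
\begin{equation}\label{eq:checks}
\pm(u'-M_jz)_i\le2m_j(w),\qquad v\le m_j(w).
\end{equation}
To do so, write each inequality as $L(x,u)\le0$ with $L$ affine, and add a state coordinate $o$ with $o^+=L(x,u)+d^o$. Constrain it to $[-R,1]$, where $R\ge1$ is rational and $L-1\ge-R$ on $\X_0\times\U$. Then $o^+$ meets its constraint for all $d^o$ exactly when $L\le0$. Let $\X$ be the product of $\X_0$ and these intervals, and let $\Omega=\{x\in\X\mid q\le1\}$.

The dynamics are affine. In the coordinates $(z,e,w,q,o)$, the state matrix is triangular with eigenvalues $0$ and $1/2$. A rational translation of the state thus removes the constant term, and it maps boxes to boxes. We continue in the untranslated coordinates.

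Let $x_{\nu,\alpha}$ be the state with $z=4^{-\nu}\zeta_{\nu,\alpha}$, $w=\bar w^{j_0}$, and $e$, $q$ and all coordinates $o$ equal to zero. We claim that
\begin{equation}\label{eq:claim}
x_{\nu,\alpha}\in\win\iff\alpha\in A_\nu .
\end{equation}

\emph{Suppose that $\alpha\in A_\nu$.} At each step, let the controller choose an edge $j$ minimizing $m_j(w)$ and apply
\[
u'=M_jz,\qquad v=\min\{1,m_j(w)\}.
\]
For $|z|\le4$ this input lies in $\U$ and satisfies (\ref{eq:small}). It clearly satisfies (\ref{eq:checks}) for the edge $j$. For any other edge $j'$ we have $m_{j'}(w)\ge1$ and $|u'-M_{j'}z|\le2$, so (\ref{eq:checks}) holds for $j'$ too. By Lemma~\ref{lem:noise}, the solution stays in $\X$.

In case (a) of that lemma, the solution ends in $\Omega$. In case (b), $z_t$ is a positive multiple of $\zeta_t$ for the chosen sequence of edges. This sequence is either illegal, or legal with finitely many flags. Lemma~\ref{lem:matrix} gives $\chi(z_t)\le0$ for all large $t$, so the solution again ends in $\Omega$.

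\emph{Suppose that $\alpha\notin A_\nu$.} Take a legal path $j_0,j_1,\dots$ with infinitely many flags. Let the disturbance be extreme, with all $d^o=1$ and with $w_t=\bar w^{j_t}$. To stay in $\X$, the controller must satisfy (\ref{eq:checks}), which forces $u'_t=M_{j_t}z_t$ and $v_t=0$. Then $e_t=0$ for all $t$, and $q_{t+1}=\chi(z_t)+1>1$ whenever the tail of $j_t$ is flagged. The controller loses. This proves (\ref{eq:claim}).

Part (i) follows with the continuous map $\alpha\mapsto x_{\nu,\pi\oplus\alpha}$ and (F1). Part (ii) follows because, by (F2), the set $\{\nu\mid0^\infty\in A_\nu\}$ is $\Pi^1_1$-hard.

\emph{Part (iii).} Suppose that $Y_\lambda=\win$ with $\lambda$ countable. Fix $\nu$ such that $A_\nu$ is not analytic, and let $\alpha\in A_\nu$. Play the strategy of Proposition~\ref{prop:fp} from $x_{\nu,\alpha}$ against the disturbances just described. Each finite legal path $j_0,\dots,j_t$ determines a state $x_t$. Label the path by $\rk(x_t)<\lambda$.

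By (\ref{eq:rank}), the label does not increase when a path is extended by one edge. It decreases strictly if the last edge of the shorter path has a flagged tail. Conversely, the existence of any labeling by ordinals below $\lambda$ with these two properties implies $\alpha\in A_\nu$.

There are countably many finite edge sequences, and the legality of each depends on finitely many bits of $\alpha$. So $A_\nu$ is the projection of a closed subset of $\C\times\lambda^{\N}$, where $\lambda$ is countable and discrete. Hence $A_\nu$ is analytic, a contradiction.
\end{IEEEproof}

\begin{remark}
The two-stage algorithm and the nested algorithm both return $\sigma$-compact sets. Both are therefore incomplete for this linear system. In particular, the fixed-point hypothesis in \cite[Proposition~3]{LiLiu} can fail, and continuing the iteration through any fixed countable ordinal does not repair it. The inclusion needed for robust completeness holds without that hypothesis, by Theorem~\ref{thm:upper}(iv).
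\end{remark}

\begin{remark}
Theorem~\ref{thm:linear}(ii) also limits certificate-based methods. Suppose that a certificate is coded by an element of $\C$, as a continuous Lyapunov or barrier function can be, and that its validity for a rational initial state is an arithmetical condition. The certified rational states then form an effectively analytic set, and such a set cannot be $\Pi^1_1$-hard. No such notion of certificate is both sound and complete for this system.
\end{remark}

\section{Conclusions}
For continuous dynamics with compact constraints and a disturbance cube, we determined the complexity of exact reach-and-stay winning sets up to continuous preimages. It is the coanalytic class for finite input sets and the class $\G$ for compact ones, and polynomial systems attain both. Memoryless winning strategies always exist, but they may all be non-Borel. Even a stable linear system with box constraints can have a winning set that no countable stage of the fixed-point iteration reaches. By contrast, any positive gap between two disturbance bounds reduces the problem to finitely many outer iterations. The gap in robustly complete synthesis therefore cannot be removed in general. We have not determined the exact class for linear systems, which lies between the coanalytic sets and $\G$, or the smallest dimensions in which these phenomena occur.

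\end{document}
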